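# Exponential worst-case complexity of the cutting-surface consensus approach for distributed robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case iteration complexity of the cutting-surface consensus algorithm of Fu and Wu is determined in every fixed dimension $n\ge3$. The setting is a fixed number $m\ge2$ of agents, Lipschitz convex data, a strongly convex objective, a uniform Slater condition and exactly solved subproblems. Firstly, the algorithm is shown to stop within $\exp(O(\delta^{-\beta_n}))$ iterations at tolerance $\delta$, where $\beta_3,\beta_4,\beta_5,\beta_6,\ldots=\frac12,1,\frac54,\frac32,\ldots$ is an explicit sequence increasing to $2$. Secondly, for every small $\delta$, a problem is constructed on which it needs $\exp(\Omega(\delta^{-\beta_n}))$ iterations. Its worst-case error after $k$ iterations is $\Theta((\ln k)^{-1/\beta_n})$. Finally, if the agents reduce their restriction parameters together, the worst-case count falls to $\Theta(\delta^{-\beta_n})$.

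## I. Introduction

In distributed robust optimization, a network of agents minimizes a sum of private costs under private constraints that must hold for all values of an uncertain parameter. A standard technique is to solve a problem with finitely many constraints, add the most violated one, and repeat [2]. Mitsos [3] obtained feasible points in finitely many steps by imposing the chosen constraints with a positive margin, called the restriction parameter, which is reduced whenever the iterate is feasible. Related centralized methods appear in [4], [5], and distributed ones in [6]–[8].

Fu and Wu [1] let each agent manage its own margin and proved that the resulting algorithm terminates with locally feasible points. They left its convergence rate open. Known bounds for centralized cutting methods suggest a polynomial answer. Mutapcic and Boyd [9] reach violation $\epsilon$ in $O(\epsilon^{-n})$ iterations. For strongly convex objectives and constraints affine in the decision, Oustry and Cerulli [10] prove an $O(1/k)$ objective gap, which gives distance $\delta$ from the solution in $O(\delta^{-2})$ iterations. The classical hard example for Kelley's method [11] gives a bound exponential in the dimension but logarithmic in the accuracy. This article therefore asks *how far the finite-termination theorem of [1] can be strengthened to a convergence rate.*

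The contributions are as follows, for fixed $n\ge3$ and $m\ge2$ under the assumptions of Section II.

1. The algorithm of [1] can need $\exp(\Omega(\delta^{-\beta_n}))$ iterations, for every fixed choice of initial margin and reduction factor. The example has a quadratic objective and scalar uncertainty. The delay is caused by an agent whose cuts never change an iterate.
2. This bound is matched up to the constant in the exponent.
3. With synchronized margins the complexity is $\Theta(\delta^{-\beta_n})$. The exponent is below the value $2$ given by [10], and nonlinear constraints are allowed, but the constants depend on $n$.

The upper bound adapts two ideas from polytope approximation: shifting points along their normals [12], and counting disjoint regions near the boundary of a convex body according to their size [13]. The lower bound uses the standard device of prescribing a run and then interpolating the problem data, as in [14].

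Section II states the problem, and Section III proves the bounds. Section IV discusses special cases, and Section V concludes. Two geometric lemmas are proved in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $x(a)$ is the $a$-th coordinate of $x$, and $e_a$ is the $a$-th unit vector. For $n\ge3$, put
$$J=\Big\lfloor\frac{n-1}{2}\Big\rfloor,\qquad \beta=\beta_n=2-\frac{2J+4-n}{2^{J}}.$$

## II. Problem Statement

Consider
$$\min_{x\in X}\ F(x)=\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad V_i(x):=\max_{y\in Y_i}g_i(x,y)\le0,\quad i=1,\dots,m,\tag{DRCP}$$
where the $Y_i$ are compact intervals and the $g_i$ are continuous.

**Assumption 1 (Problem Class).** The set $X\subset\mathbb R^n$ is compact and convex, with diameter at most $D$. All $f_i$ and $g_i(\cdot,y)$ are convex and $L$-Lipschitz on $X$, and $F$ is $\mu$-strongly convex. Some $\hat x\in X$ has $V_i(\hat x)\le-\sigma<0$ for all $i$.

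Let $x^*$ be the solution and $F^*=F(x^*)$. Fix $\epsilon^0>0$ and $r>1$. Algorithm 2 of [1] is started with margins $\epsilon_i^0=\epsilon^0$, sets $Y_i^0=\emptyset$ and undefined candidates $z_i^0$. Iteration $k$ computes the solution $x^k$ of
$$\min_{x\in X}F(x)\quad\text{s.t.}\quad g_i(x,y)\le-\epsilon_i^k\quad(y\in Y_i^k,\ i=1,\dots,m).\tag{ADRCP$^k$}$$
It then makes the following updates and leaves everything else unchanged.

- *Case I.* If (ADRCP$^k$) is infeasible, all margins are divided by $r$.
- *Case II.* Each agent with $V_i(x^k)>0$ adds a maximizer of $g_i(x^k,\cdot)$ to $Y_i^k$.
- *Case III.* Each agent with $V_i(x^k)\le0$ sets $z_i^{k+1}=x^k$ and divides its margin by $r$.

After an iteration containing Case III, the algorithm stops if, for all $i,j$, the following quantities are defined and satisfy
$$\|z_i^{k+1}-z_j^{k+1}\|\le\delta,\quad \|z_i^{k+1}-z_i^k\|\le\delta,\quad |f_i(z_i^{k+1})-f_i(z_i^k)|\le\delta.\tag{1}$$

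We call this the *independent rule*. Under the *synchronized rule*, Case III is executed only when $x^k$ is feasible for all agents. This amounts to using a single margin as in [3], and costs one network-wide logical AND per iteration.

**Assumption 2 (Exact Subproblems).** Each (ADRCP$^k$) and each maximization over $Y_i$ is solved exactly.

**Remark 1.** In [1], (ADRCP$^k$) is solved approximately by an inner distributed method. Assumption 2, which is also made in [8], isolates the outer iteration and makes the network topology irrelevant. Our lower bound also limits any guarantee that covers all inner solutions of a prescribed accuracy, since exact solutions are among them.

Let $T_{\rm ind}(\delta)$ and $T_{\rm syn}(\delta)$ be the suprema of the iteration counts over all problems satisfying Assumption 1 and all choices of maximizers. Implied constants depend only on $n,m,D,L,\mu,\sigma,\epsilon^0,r$.

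## III. Main Results

We first state the geometric facts that determine $\beta$. We then prove the upper bounds, construct the example and combine the results.

### A. Two Geometric Lemmas

Both lemmas are proved in the Appendix. Their constants depend only on $n\ge3$.

**Lemma 1 (Packing).** Let $R\ge1$. Suppose that points $\xi_1,\dots,\xi_N\in\mathbb R^{n-1}$, unit vectors $u_j$, and numbers $\tau_j$ in an interval of length $R^2$ satisfy
$$u_j^\top(\xi_j-\xi_l)\ge1\quad(l>j),$$
$$u_j^\top(\xi_l-\xi_j)\le12,\qquad \|\xi_j-\xi_l\|^2\le|\tau_j-\tau_l|\quad(\text{all }j,l).$$
Then $N=O(R^\beta)$.

**Lemma 2 (Long Sequences).** Let $R\ge1$ and let $e\in\mathbb R^{n-1}$ be a unit vector. There are an integer $N$ with $c_nR^\beta\le N\le R^\beta$, points $\zeta_1=0,\zeta_2,\dots,\zeta_N$, vectors $p_j$ with $p_j^\top e=1$ and $\|p_j\|\le\sqrt2$, and numbers $0=\tau_1\le\dots\le\tau_N\le R^2$ such that
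$$p_j^\top(\zeta_j-\zeta_l)\ge1,\qquad \|\zeta_j-\zeta_l\|^2\le|\tau_j-\tau_l|\qquad(j\ne l).$$

### B. Upper Bounds

In this subsection Assumptions 1 and 2 hold, $n\ge3$, and the run is continued past the stopping test. Let $k_0$ be the first iteration at which all margins are at most $\sigma/2$. Case I cannot occur from then on. For $k\ge k_0$ define
$$w_k=\max_i\max\{\epsilon_i^k,V_i(x^k)\},\qquad \Phi_k=F(x^k)-\Lambda\sum_i\epsilon_i^k,\qquad\Lambda=\frac{2mLD}{\sigma}.$$

**Proposition 1 (Potential).** Under either rule, $k_0=O(1)$, and for $l\ge k\ge k_0$,
$$\frac\mu2\|x^l-x^k\|^2\le\Phi_l-\Phi_k,\qquad \frac\mu2\|x^l-x^*\|^2\le F^*-\Phi_l\le(m+1)\Lambda w_k.\tag{2}$$

*Proof.* In each iteration before $k_0$, either a margin above $\sigma/2$ is reduced, or an agent with such a margin is in Case II. The first event occurs $O(1)$ times. Two iterates at which the same agent has the second event are at least $\sigma/(2L)$ apart, because the later one satisfies the cut added at the earlier one. Hence $k_0=O(1)$.

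For $k\ge k_0$, the point $\hat x$ has slack at least $\sigma/2$ in (ADRCP$^k$). Thus there are Lagrange multipliers $\lambda_{iy}\ge0$ with sum at most $\Lambda$, and strong convexity gives
$$F(x)+\sum_i\sum_{y\in Y_i^k}\lambda_{iy}\big(g_i(x,y)+\epsilon_i^k\big)\ge F(x^k)+\frac\mu2\|x-x^k\|^2\quad(x\in X).$$
Taking $x=x^l$ and using $g_i(x^l,y)\le-\epsilon_i^l$ gives the first inequality in (2). Taking $x=x^*$, with $l$ in place of $k$, gives the second.

Finally, $(\sigma x^k+w_k\hat x)/(\sigma+w_k)$ is feasible for (DRCP), so $F^*\le F(x^k)+\Lambda w_k$. Together with $\Phi_l\ge\Phi_k$, this gives the third. ∎

**Proposition 2 (Counting Iterations).** Under either rule and for $0<\omega\le1$, at most $O(\omega^{-\beta/2})$ iterations $k\ge k_0$ have $w_k>\omega$.

*Proof.* Since $w_k=O(1)$, it suffices to show that $O(v^{-\beta/2})$ iterations have $v<w_k\le2v$, and then to sum over $v=2^j\omega$.

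**Step (i): Grouping.** In each such iteration, either a margin in $(v,2v]$ is reduced, or some agent $i$ is in Case II with $\max\{\epsilon_i^k,V_i(x^k)\}>v$. The first event occurs $O(1)$ times. For the second, form for each agent one group with $V_i(x^k)>v$ and one group for each value of $\epsilon_i^k$ in $(v,2v]$. There are $O(1)$ groups. Consider any finite subset of one of them.

Let $s_k$, with $\|s_k\|\le L$, be a subgradient at $x^k$ of the constraint added by agent $i$. It is also a subgradient of $V_i$. Within the group,
$$s_k^\top(x^k-x^l)\ge V_i(x^k)+\epsilon_i^l>v\quad(l>k),\qquad s_k^\top(x^l-x^k)\le2v\quad(\text{all }l).\tag{3}$$
If $v>\sigma/4$, the iterates are $v/L$-separated and number $O(1)$. So assume $v\le\sigma/4$.

**Step (ii): Removing one dimension.** Let $H$ be the convex hull of these iterates. For $x\in H$, put $x'=x+(4v/\sigma)(\hat x-x)$. Every agent $j$ has $V_j(x')\le-2v$, so $x'$ is feasible for all subproblems of the group. Hence $F(x')\ge\max_HF$.

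By strict convexity, $x'$ is not interior to $H$. Thus $H$ contains no ball of radius greater than $4Dv/\sigma$. By John's theorem, a convex body in $\mathbb R^n$ contains an ellipsoid whose $n$-fold dilation contains the body. Therefore $H$ lies in a slab of width $O(v)$.

Split the slab into $O(1)$ parallel slabs of width $v/(2L)$ and keep the iterates in one of them. Let $\xi_k,p_k$ be the projections of $x^k,s_k$ onto the $(n-1)$-dimensional subspace parallel to the slab. By (3),
$$p_k^\top(\xi_k-\xi_l)\ge v/2\quad(l>k),\qquad p_k^\top(\xi_l-\xi_k)\le3v\quad(\text{all }l).$$
By (2), the numbers $\tau_k=2\Phi_k/\mu$ lie in an interval of length $Cv$, with $C=O(1)$, and $\|\xi_k-\xi_l\|^2\le|\tau_k-\tau_l|$.

**Step (iii): Packing.** Discard the last index. The others satisfy $\|p_k\|\sqrt{Cv}\ge v/2$. Classify them by $\Gamma/2<\|p_k\|\le\Gamma$, where $\Gamma=L,L/2,\ldots$ After multiplying the points by $2\Gamma/v$, each nonempty class satisfies Lemma 1 with $u_k=p_k/\|p_k\|$ and $R=2\Gamma\sqrt{C/v}\ge1$. Summing $O(R^\beta)$ over $\Gamma$ gives $O(v^{-\beta/2})$. ∎

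**Proposition 3 (Termination).** For $0<\delta\le1$, we have $T_{\rm ind}(\delta)\le\exp(O(\delta^{-\beta}))$ and $T_{\rm syn}(\delta)=O(\delta^{-\beta})$. If the run is continued, all candidates remain within $\delta$ of $x^*$ after a number of iterations obeying the same bounds.

*Proof.* By (2), we can choose $\omega=c\delta^2\le\min\{1,\sigma/2,\epsilon^0\}$ so that $w_k\le\omega$ implies
$$\|x^l-x^*\|\le\frac{\delta}{2\max\{1,L\}}\qquad(l\ge k).$$
The first $K\ge k_0$ with $w_K\le\omega$ is $O(\delta^{-\beta})$. Test (1) holds once every agent has executed Case III twice from iteration $K$ on.

Under the independent rule, an agent's margin is at least $\epsilon^0r^{-K-1}$ until its second such execution. The same is then true of $w_l$. By Proposition 2, this lasts $O(r^{K\beta/2})$ iterations.

Under the synchronized rule, let $\epsilon'$ be the largest number $\epsilon^0r^{-j}\le\omega$. The iteration that reduces the margin from $\epsilon'$ has $w_k=\epsilon'$, so its index is at least $K$. Hence (1) holds when the margin is reduced from $\epsilon'/r$. Until then $w_l>\omega/r^2$, and Proposition 2 applies. ∎

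### C. A Problem with an Exponentially Long Run

The example has four phases.

1. Both agents lower their margins to order $\delta^2$.
2. Agent 1 makes $N=\Theta(\delta^{-\beta})$ cuts. Agent 2 is feasible throughout, so its margin shrinks by the factor $r^{N}$.
3. The iterates move just outside the feasible set of agent 2, while agent 1 lowers its own margin.
4. Both margins are now exponentially small, and exponentially many cuts follow. Agent 2 still holds its candidate from Phase 2.

**Proposition 4 (Lower Bound).** Let $n\ge3$, $m\ge2$, $\epsilon^0>0$ and $r>1$, and let Assumption 2 hold. For every sufficiently small $\delta$, there is a problem satisfying Assumption 1 with $(D,L,\mu,\sigma)=(2,10,1,1/20)$ on which:

- under the independent rule, (1) fails during the first $\exp(\Omega(\delta^{-\beta}))$ iterations;
- under the synchronized rule, (1) fails during the first $\Omega(\delta^{-\beta})$ iterations.

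Throughout these iterations, some candidate is undefined or farther than $\delta$ from $x^*$.

*Proof.* Write $x=(\xi,t)\in\mathbb R^{n-1}\times\mathbb R$ and $e=e_2\in\mathbb R^{n-1}$. Let $X$ be the unit ball and $Y_i=[-1,1]$, and set
$$F(x)=t+\tfrac12\|x\|^2,\qquad f_i=F/m,\qquad g_2(x,y)=4y\,x(1)-y^4-x(2).$$
Then $V_2(x)=3|x(1)|^{4/3}-x(2)$ on $X$. Put $g_i\equiv-1$ for $i\ge3$. We prescribe a run and then define $g_1$ to produce it. All estimates are for sufficiently small $\delta$.

**Step (i): The prescribed run.** Let $E=\{\epsilon^0r^{-j}:j\ge0\}$ and $\chi(s)=s-1-\ln s$. Set
$$\chi_0=\min\Big\{\chi\Big(\frac{1+r}2\Big),\chi\Big(\frac2{1+r}\Big)\Big\},\qquad c_0=\frac1{10}\sqrt{\min\Big\{\frac1{20},\frac{\chi_0}2\Big\}}.$$
Let $v$ be the smallest element of $E$ with $\rho:=c_0\sqrt v\ge5\delta$. Apply Lemma 2 with $R=\rho/(5v)$. Then $v=\Theta(\delta^2)$ and $N=\Theta(\delta^{-\beta})$. Define
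$$\eta=vr^{-N-1},\qquad b=\min\{\epsilon\in E:\epsilon\ge\eta^{1/5}\},\qquad N'=\lfloor b^{-1/20}\rfloor,$$
$$\gamma(u)=(u^3,\ 3u^4-\eta,\ 0,\dots,0)\in\mathbb R^{n-1}.$$
Thus $b=\exp(-\Theta(\delta^{-\beta}))$ and $N'=\exp(\Theta(\delta^{-\beta}))$.

The prescribed steps are numbered $k=1,2,\ldots$ in the order of the table. Each has a margin $\bar\epsilon_k$, a position $\xi_k$ and a level $\psi_k$. The *marked* steps are those at which agent 1 will cut.

| Phase | $\bar\epsilon_k$ | $\xi_k$ | $\psi_k$ | Marked |
|---|---|---|---|---|
| 1 | $E\cap(v,\sigma]$, decreasing | $\rho e$ and $\rho e/2$ alternately | $-v/4$ | none |
| 2 ($j=1,\dots,N$) | $v$ | $4\rho e+5v\zeta_j$ | $-v/4+50v^2\tau_j$ | all |
| 3 | $E\cap[b,v]$, decreasing | $\gamma(u_k)$, $u_k=-\bar\epsilon_k$ | $-b/4$ | the last |
| 4 ($j=1,\dots,N'$) | $b$ | $\gamma(u_k)$, $u_k=b^{1/5}(1+j/N')$ | $-b(1-j/N')/8$ | all |

After a marked step, the margin is unchanged. After an unmarked step, the margin is divided by $r$ and the level is unchanged. The levels are nondecreasing, and $-\bar\epsilon_k/4\le\psi_k\le0$. Also $\|\xi_k-4\rho e\|\le\rho$ in Phase 2, and $\|\xi_k\|\le\rho$ in the other phases.

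Let
$$P(\epsilon)=\epsilon+10\epsilon^2-\frac v2\ln\Big(1+\frac\epsilon v\Big),$$
so that $\frac12\le P'\le2$ on $[0,\sigma]$. Define
$$a_k=\psi_k+P(\bar\epsilon_k),\qquad t_k=\sqrt{1+2a_k-\|\xi_k\|^2}-1,\qquad \bar x_k=(\xi_k,t_k).$$
Then $F(\bar x_k)=a_k\in(0,2\bar\epsilon_k]$ and $-v\le-\|\xi_k\|^2\le t_k\le2\bar\epsilon_k$. In particular $\bar x_k\in X$.

**Step (ii): A distance inequality.** For two steps $k,l$, let $\Delta$ denote the value at $l$ minus the value at $k$. Put $\chi_{kl}=\chi\big((v+\bar\epsilon_l)/(v+\bar\epsilon_k)\big)$ and
$$B_{kl}=P(\bar\epsilon_l)-P(\bar\epsilon_k)-P'(\bar\epsilon_k)\Delta\bar\epsilon=10(\Delta\bar\epsilon)^2+\tfrac v2\chi_{kl}.$$
We claim that
$$\tfrac12\|\Delta\bar x\|^2\le|\Delta\psi|+B_{kl}.\tag{4}$$
The mean value theorem gives $|\Delta t|\le\frac65(|\Delta\psi|+2|\Delta\bar\epsilon|)+\frac18\|\Delta\xi\|$. Since $|\Delta\psi|\le v/4$, it follows that $(\Delta t)^2\le|\Delta\psi|+18(\Delta\bar\epsilon)^2+\|\Delta\xi\|^2$. It therefore suffices to prove
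$$\|\Delta\xi\|^2\le\tfrac12|\Delta\psi|+(\Delta\bar\epsilon)^2+\tfrac v2\chi_{kl}.$$
We always have $\|\Delta\xi\|^2\le100\rho^2=v\min\{1/20,\chi_0/2\}$. The following cases are exhaustive.

- *Both in Phases 1–2, with different margins.* Then $\chi_{kl}\ge\chi_0$.
- *Both in Phase 2.* Lemma 2 gives $\|\Delta\xi\|^2\le|\Delta\psi|/2$.
- *One in Phases 1–2 and one in Phases 3–4.* Then $|\Delta\psi|\ge v/4-2\rho^2-b/4\ge v/10$.
- *Both in Phase 3.* Then $\|\Delta\xi\|\le|\Delta\bar\epsilon|/2$, since $\|\gamma'\|\le1/2$ on $[-v,0]$.
- *One in Phase 3 and one in Phase 4.* Passing through $\gamma(-b)$ gives $\|\Delta\xi\|^2\le(\Delta\bar\epsilon)^2+O(b^{6/5})$, while $|\Delta\psi|\ge b/8$.
- *Both in Phase 4.* Then $\|\Delta\xi\|^2=O(b^{6/5}|\Delta j|/N')$, while $|\Delta\psi|=b|\Delta j|/(8N')$.

This proves (4).

**Step (iii): Constraints that select the iterates.** Define the affine functions
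$$A_k(x)=-\bar\epsilon_k-\frac{\nabla F(\bar x_k)^\top(x-\bar x_k)}{P'(\bar\epsilon_k)}.$$
The point $\bar x_k$ minimizes $F$ on $\{A_k\le-\bar\epsilon_k\}$. Since $\nabla F(\bar x_k)^\top\Delta\bar x=\Delta a-\frac12\|\Delta\bar x\|^2$,
$$A_k(\bar x_l)=-\bar\epsilon_l-\frac{\Delta\psi+B_{kl}-\frac12\|\Delta\bar x\|^2}{P'(\bar\epsilon_k)}.$$
By (4), the numerator is at least $\Delta\psi-|\Delta\psi|$. This is zero if $\psi_k\le\psi_l$, and is always at least $2\psi_l\ge-\bar\epsilon_l/2$. Hence
$$A_k(\bar x_l)\le0\ \text{ for all }k,l,\qquad A_k(\bar x_l)\le-\bar\epsilon_l\ \text{ if }\psi_k\le\psi_l.\tag{5}$$

**Step (iv): Constraints that are violated.** In Phases 1–2, we have $V_2(\bar x_l)<0$. In Phases 3–4,
$$g_2(\bar x_l,y)=\eta-(y-u_l)^2\big((y+u_l)^2+2u_l^2\big).\tag{6}$$
Thus $V_2(\bar x_l)=\eta$, with unique maximizer $u_l$. For distinct steps of Phases 3–4, $u_l^2(u_k-u_l)^2\ge\min\{1,r-1\}^2b^4\ge b^5\ge\eta$. Therefore
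$$g_2(\bar x_l,u_k)\le-\eta.\tag{7}$$

For a marked step $k$, define
$$W_k(x)=\begin{cases}v+p_j^\top(\xi-\xi_k)-(t-t_k),&k\text{ the }j\text{-th step of Phase 2},\\ g_2(x,u_k),&k\text{ in Phases 3–4}.\end{cases}$$
These affine functions satisfy
$$0<W_k(\bar x_k)\le\bar\epsilon_k,\qquad W_k(\bar x_l)\le0\ \ (l<k),\qquad W_k(\bar x_l)\le-\bar\epsilon_l\ \ (l>k).\tag{8}$$

To check this for $k$ in Phase 2, note that $p_j^\top(\xi_k-\xi_l)\ge5v$ for all $l\ne k$. For $l$ in Phase 2, this is Lemma 2. Otherwise the left side is at least $(4-2\sqrt2)\rho\ge5v$. Since $t_k-t_l\le3v$, we get $W_k(\bar x_l)\le-v$.

For the other marked steps, the first two claims of (8) follow from (6), (7) and the sign of $V_2$ in Phases 1–2. Every later step $l$ has $u_l\ge b^{1/5}$ and $u_l-u_k\ge b^{1/4}$. So (6) gives $W_k(\bar x_l)\le\eta-2b^{9/10}\le-b$.

**Step (v): The constraint of agent 1.** Let $\mathcal M$ consist of $0$ and the marked steps. Let $\pi(k)$ be the largest element of $\mathcal M$ below $k$. Define
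$$G_0=\max\{-\sigma,\ -10t-5,\ A_k:\pi(k)=0\},\qquad G_j=\max\{W_j,\ A_k:\pi(k)=j\}\quad(j\in\mathcal M\setminus\{0\}).$$
Set $\bar\epsilon_0=\sigma$ and $y_0=-1$. Place increasing nodes $y_j$, $j\in\mathcal M$, with a gap of $2\bar\epsilon_j$ after $y_j$. They fit in $[-1,1]$, because $2\sigma+2vN+2b(N'+1)\le2$. Each $y_j$ is at distance at least $2\bar\epsilon_j$ from all other nodes. Put
$$g_1(x,y)=\max_{j\in\mathcal M}\big(G_j(x)-|y-y_j|\big).$$
This function is convex and $10$-Lipschitz in $x$, and $1$-Lipschitz in $y$. Moreover $V_1=\max_jG_j$. At $\hat x=(e/10,1/2)$, all $A_k$, all $W_k$ and $V_2$ are at most $-1/10$. So Assumption 1 holds.

If $\pi(k)=j<l$, then $\psi_k=\psi_{j+1}\le\psi_l$. Hence (5) and (8) give $G_j(\bar x_l)\le-\bar\epsilon_l$ for $j<l$, and $G_j(\bar x_l)\le\bar\epsilon_l$ for all $j$. The spacing of the nodes now yields
$$g_1(\bar x_l,y_j)\le-\bar\epsilon_l\qquad(j\in\mathcal M,\ j<l).\tag{9}$$
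By (5) and (8), $V_1(\bar x_l)\le0$ at unmarked steps. At a marked step only $G_l$ is positive, so $y_l$ is the unique maximizer.

**Step (vi): The actual run.** Consider the independent rule. Iteration $0$ gives $x^0=-e_n$, where $G_0=5$ and every other $G_j$ is at most $3$. Agent 1 adds $y_0$. Agent 2 is feasible and reduces its margin. Since $g_1(\cdot,y_0)\ge-\sigma$, Case I then occurs as long as the margin of agent 1 exceeds $\sigma$.

From there, the run follows the table by induction. At step $l$, agent 1 has margin $\bar\epsilon_l$ and holds the nodes $y_j$ with $j<l$. Agent 2 holds no cuts in Phases 1–2. It enters Phase 2 with margin $v/r$ and leaves with margin $\eta$, which it keeps in Phases 3–4. By (7) and (9), $\bar x_l$ is feasible for the subproblem. Since $g_1(\cdot,y_{\pi(l)})\ge A_l$, it is the solution. Steps (iv) and (v) show that the updates are the prescribed ones.

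Test (1) fails up to the first step of Phase 1, because the previous candidate of agent 1 is undefined. At each later step of that phase, its candidate moves by at least $\rho/2>\delta$. In Phases 2–4, the candidate of agent 1 has $\|\xi\|\le\rho$ and that of agent 2 has $\|\xi\|\ge3\rho$. So the test fails for at least $N'$ iterations.

At the last step of Phase 3, all margins and violations are at most $b$, and the iterate has norm $O(b)$. By (2), $\|x^*\|=O(\sqrt b)=o(\delta)$. Every candidate of agent 2 in the run above has norm at least $\rho/2\ge5\delta/2$, so it is farther than $\delta$ from $x^*$.

Under the synchronized rule, the iterates are the same through Phase 2. The test fails in Phase 1 as before, and no candidate is updated during the $N$ steps of Phase 2. Every defined candidate up to then has norm at least $\rho/2$. ∎

### D. Convergence Analysis

With the stopping test removed, let $\mathcal E_{\rm ind}(k)$ and $\mathcal E_{\rm syn}(k)$ be the worst-case values of $\max_i\|z_i^k-x^*\|$ over the problem class. An undefined candidate counts as an infinite error.

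**Theorem 1.** Fix $n\ge3$, $m\ge2$, $\epsilon^0>0$, $r>1$, $D\ge2$, $L\ge10$, $0<\mu\le1$ and $0<\sigma\le1/20$. Under Assumptions 1 and 2, as $\delta\to0$ and $k\to\infty$,
$$T_{\rm ind}(\delta)=\exp\big(\Theta(\delta^{-\beta_n})\big),\qquad \mathcal E_{\rm ind}(k)=\Theta\big((\ln k)^{-1/\beta_n}\big),$$
$$T_{\rm syn}(\delta)=\Theta(\delta^{-\beta_n}),\qquad \mathcal E_{\rm syn}(k)=\Theta\big(k^{-1/\beta_n}\big).$$

*Proof.* The class contains the problems of Proposition 4, so Propositions 3 and 4 give the iteration counts. For the errors, apply their statements about candidates with $\delta$ a suitable constant multiple of $(\ln k)^{-1/\beta}$ or $k^{-1/\beta}$. ∎

## IV. Case Studies

### A. Effect of the Dimension

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\beta_n$ | $1/2$ | $1$ | $5/4$ | $3/2$ | $13/8$ | $7/4$ | $\to2$ |

With two agents and three variables, the worst-case error of the algorithm of [1] is already $\Theta((\ln k)^{-2})$.

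Three variables are necessary for exponential behavior. For $n=2$, inequality (10) of the Appendix with $s=R$ gives $N=O(1)$ in Lemma 1. Each level in Proposition 2 has logarithmically many classes, so its bound becomes $O(\ln^2(2/\omega))$. The proof of Proposition 3 then gives $T_{\rm ind}(\delta)=O(\ln^4(2/\delta))$.

### B. Comparison with a Uniform Grid

All constraints in Proposition 4 are $8$-Lipschitz in $y$. Impose them on a grid of spacing $\omega/8$ with margin $\omega=c\delta^2$. The solution is feasible for every agent, and the proof of (2) places it within $\delta$ of $x^*$. Thus a single subproblem with $O(\delta^{-2})$ constraints solves the instance on which the adaptive algorithm takes exponentially many iterations.

## V. Conclusion

For $n\ge3$, $m\ge2$ and exact subproblems, the finite-termination theorem of [1] cannot be improved to a polynomial bound, even with a quadratic objective and a uniform Slater condition. On the class of Theorem 1, the exact order is $\exp(\Theta(\delta^{-\beta_n}))$, and synchronizing the margins reduces it to $\Theta(\delta^{-\beta_n})$.

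The lower bounds concern these two update rules, not all distributed methods. The example depends on $\delta$, $\epsilon^0$ and $r$, and the constraint of agent 1 is nonsmooth. We have not determined whether exponential runs occur under uniformly bounded second derivatives, or on one fixed problem as $\delta\to0$.

## Appendix

### A. Proof of Lemma 1

We use the following facts from [15, Ch. 2]. The interior of every convex body $\Omega\subset\mathbb R^d$ carries a self-concordant barrier $\varphi$ with parameter $\vartheta=O(d)$ and positive definite Hessian. With $\|h\|_\xi^2=h^\top\nabla^2\varphi(\xi)h$, it satisfies:

- (a) $\xi+h\in\operatorname{int}\Omega$ whenever $\|h\|_\xi<1$;
- (b) if $\|\xi'-\xi\|_\xi\le1/2$, the norms $\|\cdot\|_\xi$ and $\|\cdot\|_{\xi'}$ agree within a factor of $2$;
- (c) $\nabla\varphi(\xi)^\top(\xi'-\xi)\le\vartheta$ for all $\xi'\in\Omega$.

We may assume $R\ge2$. Put $d=n-1$, and let $\Omega$ be the sum of $\operatorname{conv}\{\xi_j\}$ and the closed unit ball.

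**Step (i): Disjoint ellipsoids.** On $\Omega$ we have $u_j^\top(\xi-\xi_j)\le13$. So (a) gives $|u_j^\top h|\le13\|h\|_{\xi_j}$, and hence $\|\xi_l-\xi_j\|_{\xi_j}\ge1/13$ for $l>j$. The ellipsoids
$$E_j=\{\xi:\|\xi-\xi_j\|_{\xi_j}\le1/100\}$$
are therefore disjoint, since a common point would give $\|\xi_l-\xi_j\|_{\xi_j}\le5/100$ by (b).

Write the eigenvalues of $\nabla^2\varphi(\xi_j)$ as $h_{ja}^{-2}$, with $0<h_{j1}\le\dots\le h_{jd}$. Since $\|u_j\|_{\xi_j}\ge1/13$, we have $h_{j1}\le13$.

Every point of $E_j$ is the midpoint of $\xi_j$ and a point of $\Omega$. It is thus the center of a ball of radius $1/2$ in $\Omega$. By (c), $\|\nabla\varphi\|\le2\vartheta$ on $E_j$.

**Step (ii): One scale.** For $1\le s\le R$, define $\kappa_s(h)=\max\{1,\min\{h,s/h\}\}$. We claim that
$$\sum_{j=1}^N\prod_{a=1}^d\kappa_s(h_{ja})^{-1}=O\big((R/s)^2\big).\tag{10}$$
Split the indices according to $\tau_j$ into at most $2(R/s)^2$ sets whose points have diameter at most $s$. Fix one set, and shrink each of its ellipsoids along its axes to semiaxes $\min\{h_{ja},s\}/100$.

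The map $\xi\mapsto\xi/s+\nabla\varphi(\xi)$ is strictly monotone and hence injective. It sends the shrunken ellipsoids into a ball of radius $2+2\vartheta$. By (b), its Jacobian determinant on $E_j$ is at least $4^{-d}\prod_a(s^{-1}+h_{ja}^{-2})$. Since
$$\min\{h,s\}\,(s^{-1}+h^{-2})\ge\kappa_s(h)^{-1},$$
comparing volumes shows that each set contributes $O(1)$ to the left side of (10).

**Step (iii): Combining scales.** For $i=1,\dots,J$, put $b_i=2^{1-i}$ and $s_i=R^{b_i}$. Take weights $\lambda_1=1$ and $\lambda_i=2^{i-2}$ for $i\ge2$. Then $\sum\lambda_i=2^{J-1}$ and $\sum\lambda_ib_i=(J+1)/2$. For every $h=R^\alpha>0$,
$$\log_R\prod_i\kappa_{s_i}(h)^{\lambda_i}=\sum_i\lambda_i\max\{0,\min\{\alpha,b_i-\alpha\}\}\le\tfrac12.\tag{11}$$
Indeed, the sum vanishes outside $[0,1]$ and equals $1-\alpha$ on $[1/2,1]$. On $[b_i/2,b_i]$, for $2\le i\le J$, it equals $2^{i-2}\alpha+2^{i-2}(b_i-\alpha)=1/2$. On $[0,2^{-J}]$ it equals $2^{J-1}\alpha$.

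Let $\theta_i=\lambda_i/2^{J-1}$. Use $\kappa_s(h_{j1})\le13$ for the first axis and (11) for the other $n-2$ axes. Hölder's inequality and (10) give
$$\frac N{13}R^{-(n-2)/2^J}\le\sum_j\prod_i\Big(\prod_a\kappa_{s_i}(h_{ja})^{-1}\Big)^{\theta_i}=O\Big(\prod_i(R/s_i)^{2\theta_i}\Big)=O\big(R^{2-(2J+2)/2^J}\big).$$
Hence $N=O(R^\beta)$. ∎

### B. Proof of Lemma 2

We use the locality of the Hilbert curve [16]. If $M$ is a power of two, the grid $\{0,\dots,M-1\}^2$ has an ordering, starting at the origin, in which the points in positions $j$ and $l$ have squared distance at most $C_H|j-l|$. Here $C_H\ge1$ is an absolute constant.

Put $q=n-2$ and $Q=R/\sqrt{8qC_HJ}$. If $Q<1$, take $N=1$ and $p_1=e$. Otherwise, for $i=1,\dots,J$, let $M_i$ be the largest power of two not exceeding $Q^{2^{-i}}$.

**Step (i): The order.** Give each grid $\{0,\dots,M_i-1\}^2$ its Hilbert order. Traverse the product of these grids in reflected lexicographic order, with the first grid varying most slowly. Each move then changes exactly one factor, by one position in its Hilbert order.

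Start a clock $\tau$ at zero, and add $8qC_HM_i^2$ whenever factor $i$ moves. That factor moves at most $\prod_{i'\le i}M_{i'}^2$ times, and
$$M_i^2\prod_{i'\le i}M_{i'}^2\le Q^2.$$
So the final time is at most $R^2$.

Write a point of the product as $\alpha=(\alpha_1,\dots,\alpha_{2J})$, and put $N_a=M_{\lceil a/2\rceil}$. Hilbert locality gives
$$8q\sum_aN_a^2(\alpha_a-\alpha'_a)^2\le|\tau(\alpha)-\tau(\alpha')|.\tag{12}$$
If $q=2J-1$, keep only the points with $\alpha_{2J}=0$. The number of points is then $N=\prod_{a\le q}N_a$ for either parity. Since $\sum_{a\le q}2^{-\lceil a/2\rceil}=\beta$, it lies between $2^{-q}Q^\beta$ and $Q^\beta$.

**Step (ii): The embedding.** Complete $e$ to an orthonormal basis $e,e'_1,\dots,e'_q$, and define
$$\zeta(\alpha)=-\|\alpha\|^2e+2\sqrt q\sum_{a\le q}N_a\alpha_ae'_a,\qquad p(\alpha)=e+\sum_{a\le q}\frac{\alpha_a}{\sqrt q\,N_a}e'_a.$$
Then $\zeta(0)=0$, $p^\top e=1$ and $\|p\|\le\sqrt2$. For $\alpha\ne\alpha'$,
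$$p(\alpha)^\top\big(\zeta(\alpha)-\zeta(\alpha')\big)=\|\alpha-\alpha'\|^2\ge1.$$
Finally, $\big|\|\alpha\|^2-\|\alpha'\|^2\big|\le2\sum_aN_a|\alpha_a-\alpha'_a|$. By the Cauchy–Schwarz inequality, $\|\zeta(\alpha)-\zeta(\alpha')\|^2$ is at most the left side of (12). ∎
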